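# Separate Identification of the Linear Subsystem of Discrete Hammerstein Systems With Dependent Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This note determines when the dynamics of a Hammerstein system can be recovered regardless of its nonlinearity. The input is $d$-dimensional, stationary, exponentially mixing, persistently exciting, and of unknown distribution. The linear subsystem is exponentially stable, of unknown order, with unit delay and no zeros on the unit circle. The noise is colored and of unknown distribution. If the input is time reversible and the subsystem is minimum phase, an explicit algorithm recovers each term of the impulse response at the rate $n^{-1/2}$ for every square integrable characteristic. Neither condition can be dropped. Let the characteristic and the input density have smoothness $s>0$, and the bivariate input densities smoothness $b\ge0$. When either condition is removed, the minimax rate is $n^{-\min\{1/2,\;2(s+b)/(2(s+b)+d)\}}$. For Borel characteristics and Markov inputs, every algorithm fails to attain any polynomial rate on some fixed system.**

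## I. Introduction

A discrete Hammerstein system is described by

$$Y_t=\sum_{l\ge1}k_l\varphi(U_{t-l})+e_t,\tag{1}$$

where the signal $\varphi(U_t)$ is hidden. Many methods estimate $\varphi$ and $\{k_l\}$ together, so that their validity for the dynamics rests on assumptions about $\varphi$. Narendra and Gallman [9] and Stoica and Söderström [18] take a polynomial $\varphi$. Linton and Mammen [8] estimate a smooth $\varphi$ and finitely parameterized dynamics from dependent data.

Greblicki and Pawlak [7] stressed that a white input separates the two problems. The correlation method then recovers $\{k_l\}$ without even continuity of $\varphi$. This property extends to Gaussian and separable inputs, provided that $\varphi(U_t)$ is correlated with $U_t$; see Bussgang [4], Nuttall [11], Enqvist and Ljung [6], and the survey [16].

We ask when separation holds for a dependent input of unknown distribution, and what is lost when it fails. Under the assumptions of Section II, the minimax rates for the first $m\ge2$ terms of the impulse response are as follows.

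| Input known to be | Minimum phase subsystem | Nonminimum phase subsystem |
|---|---|---|
| time reversible | $n^{-1/2}$ | $\lambda_n$ |
| Markov, or only mixing | $\lambda_n$ | $\lambda_n$ |

Here

$$\lambda_n=n^{-\min\{1/2,\;2\sigma/(2\sigma+d)\}},\qquad \sigma=s+b,\tag{2}$$

where $s$ is the smoothness of $\varphi$ and of the input density, and $b$ is that of the bivariate input densities. The upper left entry needs no smoothness and no densities. In the other three cases the rate $n^{-1/2}$ is attainable if and only if $s+b\ge d/2$. For $b=0$ and $s<d/2$, the best error for the dynamics is exactly the square of the usual nonparametric rate $n^{-s/(2s+d)}$. The lower bounds hold near every subsystem of the indicated kind.

Several ideas come from elsewhere. The use of the phase of a cross-spectrum, and the ambiguity caused by nonminimum phase zeros, appear in the linear errors-in-variables theory of Anderson and Deistler [1], [2]. The exponent in (2) has the form found by Robins et al. [13], [14] for semiparametric problems with independent data. Our second algorithm adapts the elimination of a nuisance regression due to Robinson [15], with a twicing kernel [10]. Moment matching combined with a count of nearly coinciding design points was used by Shen et al. [17]. Theorem 4 is in the spirit of Ritov and Bickel [12]. To our knowledge, the separation theorem for reversible inputs, the lower bounds for (1), and the resulting classification are new.

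## II. Identification Problem

We observe $(U_t,Y_t)$, $1\le t\le n$, from (1), with $U_t\in R^d$. The gain is fixed by $k_1=1$. Put $K(z)=\sum_lk_lz^l$, and write $KW$ for a sequence $W$ filtered by $K$. The two disturbances of [7] correspond to $e=K\xi+\eta$.

Let $\rho(m)$ be the maximal correlation between $\{U_t;t\le0\}$ and $\{U_t;t\ge m\}$. Let $\beta(m)$ be the total variation distance between their joint law and the product of their laws. For some $M\ge1$ and $\gamma=e^{-1/M}$, we assume:

**(A1)** $k_1=1$, $|k_l|\le M\gamma^l$, and $|K(z)|\ge1/M$ for $|z|=1$.

**(A2)** $\{U_t\}$ is strictly stationary, and $\rho(m),\beta(m)\le M\gamma^m$.

**(A3)** $\{e_t\}$ is stationary, independent of $\{U_t\}$, and $\sum_t|\operatorname{cov}(e_0,e_t)|\le M$.

The subsystem is *minimum phase* if $K(z)/z$ has no zero in the unit disk. The input is *reversible* if $(U_0,U_j)$ and $(U_j,U_0)$ have the same law for every $j$. White noise, scalar stationary Gaussian processes, reversible Markov chains, and all their memoryless transformations are reversible.

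For $\alpha>0$, let $\|F\|_\alpha$ be the Hölder norm on the whole space. It bounds the derivatives of order less than $\alpha$, and the Hölder constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. Put $\|F\|_0=\sup|F|$. For $s>0$ and $b\ge0$, the class $\mathcal P(s,b,M)$ consists of the models satisfying (A1)–(A3) and the following two conditions.

**(A4)** $U_0$ has a density $f$ vanishing outside $[0,1]^d$, and $\|f\|_s,\|\varphi\|_s\le M$. If $b>0$, each pair $(U_0,U_j)$, $j\ne0$, also has a density $p_j$ with $\|p_j\|_b\le M$.

**(A5)** For every finite sequence $\{a_i\}$,

$$E\Big\{f(U_0)\operatorname{var}\Big(\sum_{i\ne0}a_i\varphi(U_i)\,\Big|\,U_0\Big)\Big\}\ge M^{-1}\sum_{i\ne0}a_i^2 .$$

*Remark 1:* The excitation condition (A5) prevents dynamics from being absorbed into $\varphi$. Let the input be a Markov chain whose transition density satisfies $c_1f(u')\le p(u'|u)\le c_2f(u')$, $c_1>0$. Then $\rho(m),\beta(m)\le(1-c_1)^m$. Given $U_0$ and all inputs of one parity, the remaining inputs are independent, with densities at least $(c_1^2/c_2)f$. Hence the conditional variance in (A5) is at least $(c_1^2/2c_2)\operatorname{var}\varphi(U_0)\sum_{i\ne0}a_i^2$.

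Below, $C$ denotes constants independent of $n$. We say that $Z_n=O_P(a_n)$ uniformly over a class if $\lim_{c\to\infty}\limsup_n\sup P\{|Z_n|>ca_n\}=0$, the supremum being over the class.

Two elementary facts will be used repeatedly. First, if $G_t=G(U_t,\dots,U_{t+m-1})$ has mean zero, summing covariances gives

$$E\Big(n^{-1}\sum_{t=1}^nG_t\Big)^2\le Cm\,EG_0^2/n .\tag{3}$$

Second, let $g_1,g_2,\dots$ enumerate the indicators of the half-open dyadic cubes in $R^d$. For any prescribed accuracy there is $\nu_0$ such that every $\varphi$ with $\|\varphi\|_s\le M$ is approximated to that accuracy, uniformly on $[0,1)^d$, by a linear combination $g^\circ$ of $g_1,\dots,g_{\nu_0}$ with coefficients bounded by $M$.

## III. Linear Subsystem Identification

Throughout, $L=\lceil(\log n)^2\rceil$. To motivate the first algorithm, put $c_\nu(j)=\operatorname{cov}(Y_j,g_\nu(U_0))$. On $|z|=1$,

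$$F_\nu(z)=\sum_jc_\nu(j)z^j=K(z)R_{g_\nu}(z),\qquad R_g(z)=\sum_j\operatorname{cov}(\varphi(U_j),g(U_0))z^j .$$

For a reversible input, $R_g(z)=R_g(1/z)$ is real. Consequently

$$T(z)=z^{-2}\sum_\nu2^{-\nu}F_\nu(z)^2=\Big(\frac{K(z)}z\Big)^2R(z),\qquad R=\sum_\nu2^{-\nu}R_{g_\nu}^2\ge0 .\tag{4}$$

Thus $\varphi$ and the input law affect only the modulus of $T$.

Let $\hat c_\nu(j)$ be the sample covariance of the pairs $(Y_{t+j},g_\nu(U_t))$, $L<t\le n-L$. Define $\hat T$ by (4), with $\hat F_\nu=\sum_{|j|\le L}\hat c_\nu(j)z^j$ in place of $F_\nu$. Let $\hat\tau_j$ be the coefficient of $z^j$ in a continuous logarithm of $\hat T$ on the circle. If there is no such logarithm, put $\hat\tau_j=0$. The first estimate is

$$\sum_l\hat k_lz^l=z\exp\Big\{\frac12\sum_{j\ge1}(\hat\tau_j-\hat\tau_{-j})z^j\Big\}.\tag{5}$$

The second algorithm does not use reversibility. Write $1/K(z)=\sum_iq_i(K)z^{-i}$ on the circle. By (A1), $1/K$ is analytic and uniformly bounded on a fixed annulus, so

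$$|q_i(K)|\le C\gamma_1^{|i|},\qquad\gamma_1<1.\tag{6}$$

Now $\sum_iq_i(K)Y_{t+i}$ equals $\varphi(U_t)$ plus noise. The characteristic can therefore be canceled by comparing times at which the inputs nearly coincide.

Let $H^0$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$ and equals 1 near the origin. Put $H=2H^0-H^0*H^0$ and $H_h(u)=h^{-d}H(u/h)$. With $n_0=\lfloor n/5\rfloor$, $I=\{n_0+1,\dots,2n_0\}$ and $I'=I+2n_0$, define

$$\hat\Gamma_\nu(i,j)=n_0^{-2}\sum_{t\in I}\sum_{t'\in I'}H_h(U_t-U_{t'})(Y_{t+i}-Y_{t'+i})g_\nu(U_{t+j}).$$

The second estimate $\tilde K(z)=\sum\tilde k_lz^l$ is a measurable minimizer, over the compact set of all $K'$ satisfying (A1), of

$$\hat D(K')=\sum_\nu2^{-\nu}\sum_{0<|j|\le L}|j|^{-3}\Big|\sum_{|i|\le L}q_i(K')\hat\Gamma_\nu(i,j)\Big|.\tag{7}$$

## IV. Convergence for Reversible Inputs

*Theorem 1:* Let (A1)–(A3) hold, let the input be reversible, and let $K$ be minimum phase. Let $\varphi$ be any Borel function such that $E\varphi^2(U_0)<\infty$ and the spectral density of $\{\varphi(U_t)\}$ has no zero. Then, for every $l$, estimate (5) satisfies

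$$\hat k_l-k_l=O_P(n^{-1/2}).$$

For any $s>0$ and $b\ge0$, this holds uniformly over the reversible, minimum phase models in $\mathcal P(s,b,M)$.

*Remark 2:* The algorithm uses neither the order of the subsystem nor $M$. The minimum phase condition can be checked from the data. The proof shows, without that condition, that $\hat T/T\to1$ uniformly in probability. By (4), the winding number of $T$ is twice the number of zeros of $K(z)/z$ in the disk.

*Proof of Theorem 1:* By (A2), $\sup_{|z|=1}|R_g|\le C(Eg^2(U_0))^{1/2}$. The $g_\nu$ span a dense subspace of $L^2$ of the input law. Thus $R(z)=0$ would imply $R_\varphi(z)=0$, which is excluded because $R_\varphi$ is proportional to the spectral density. By continuity, $\min R>0$.

In $\mathcal P(s,b,M)$, (A5) and $f\le M$ give $R_\varphi\ge M^{-2}$. A sufficiently accurate $g^\circ$ then has $R_{g^\circ}\ge M^{-2}/2$, so $\min R$ is bounded below uniformly. All further constants are uniform in that class as well.

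The $c_\nu(j)$ decay exponentially in $|j|$, uniformly in $\nu$. Hence the functions $2z^{-2}F_\nu/T$ have uniformly bounded derivatives up to the third order. Their $i$th Fourier coefficients are therefore at most $C(1+|i|)^{-3}$.

Put $\hat c_\nu(j)=0$ for $|j|>L$. Subtracting $EY_0$ from the outputs does not change $\hat c_\nu$. Apply (3) to each term of (1), use (A3) for the noise, and recall that $|g_\nu|\le1$. This gives, for all $\nu$ and $j$,

$$\{E(\hat c_\nu(j)-c_\nu(j))^2\}^{1/2}\le C(1+|j|)n^{-1/2}.\tag{8}$$

So $\Delta^2=\sum_\nu2^{-\nu}\sup|\hat F_\nu-F_\nu|^2$ has expectation $O(L^4/n)$. When $\Delta$ is small, $|\hat T/T-1|\le C\Delta$ and, up to an additive constant,

$$\log\hat T-\log T=\sum_\nu2^{-\nu}\frac{2z^{-2}F_\nu}{T}(\hat F_\nu-F_\nu)+O(\Delta^2).$$

By (8), the $j$th Fourier coefficient of the sum has root mean square at most

$$Cn^{-1/2}\sum_i(1+|j-i|)^{-3}(1+|i|).$$

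Hence $\hat\tau_j-\tau_j=O_P(n^{-1/2})$ for $j\ne0$, where the $\tau_j$ are the coefficients of

$$\log T=2\log(K(z)/z)+\log R.$$

The first term is a power series vanishing at zero. The second is invariant under $z\mapsto1/z$. Therefore (5), with $\tau$ in place of $\hat\tau$, gives exactly $K$. Each $k_l$ is a polynomial in finitely many $\tau_j$, and the theorem follows. ■

## V. The Rate for General Inputs

*Theorem 2:* Let $h=n^{-2/(2\sigma+d)}$. For every $l$, the estimate defined by (7) satisfies

$$\tilde k_l-k_l=O_P(\lambda_n)$$

uniformly over $\mathcal P(s,b,M)$.

*Remark 3:* For $\sigma<d/2$ we have $nh^d\to0$. Most kernel windows then contain no second observation, and the algorithm works without estimating $\varphi$.

For functions $Z,G$ of the input process, put

$$B(Z,G)=E\{H_h(U_0-U_0')(Z-Z')G\},$$

where primes refer to an independent copy of the process. Let $B_\nu(i,j)=B(\varphi(U_i),g_\nu(U_j))$. For a candidate $K'$, write $K/K'=\sum_ia_iz^{-i}$. Define $D(K')$ as in (7), with the innermost sum replaced by $\sum_ia_iB_\nu(i,j)$.

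The next two lemmas hold uniformly over $\mathcal P(s,b,M)$. All lemmas are proved in the Appendix.

*Lemma 1:* We have $|B_\nu(i,j)|\le C$, and $|B_\nu(0,j)|\le Ch^\sigma$ for $j\ne0$. There are $\nu_0$ and $\varepsilon\in(0,1/M)$ such that, for small $h$ and every summable $\{a_i\}$,

$$\sup_{i\ne0}e^{-\varepsilon|i|}|a_i|\le C\sum_{\nu\le\nu_0}\sum_{j\ne0}e^{-\varepsilon|j|}\Big|\sum_{i\ne0}a_iB_\nu(i,j)\Big|.\tag{9}$$

*Lemma 2:* For $h$ as in Theorem 2, $\sup_{K'}|\hat D(K')-D(K')|=O_P(\lambda_n)$.

*Proof of Theorem 2:* For $K'=K$, the only nonzero coefficient is $a_0=1$. Hence $D(K)\le Ch^\sigma\le C\lambda_n$. By Lemma 2 and minimality, $D(\tilde K)=O_P(\lambda_n)$.

Let $\{a_i\}$ correspond to $\tilde K$. By (6), $\sum|a_i|\le C$. In (9), the terms with $|j|>L$ contribute $O(e^{-\varepsilon L})$, and adding the terms with $i=0$ costs $O(h^\sigma)$. Since $e^{-\varepsilon|j|}\le C|j|^{-3}$,

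$$\sup_{i\ne0}e^{-\varepsilon|i|}|a_i|=O_P(\lambda_n).$$

Now $k_l=\sum_ia_i\tilde k_{l+i}$ and $\varepsilon<1/M$, so $k_l-a_0\tilde k_l=O_P(\lambda_n)$. Taking $l=1$ gives $a_0-1=O_P(\lambda_n)$, which proves the assertion. ■

## VI. Optimality of the Rates

In both theorems below, $K^0$ is any transfer function satisfying (A1) with some constant.

*Theorem 3:* Let $s>0$ and $b\ge0$. There are $M$ and $c>0$ such that, for every $\varepsilon>0$,

$$\liminf_{n\to\infty}\ \inf_{\check k_2}\ \sup P\{|\check k_2-k_2|\ge c\lambda_n\}\ge\tfrac13 .\tag{10}$$

The infimum is over all estimates. The supremum is over the models in $\mathcal P(s,b,M)$ with $\sum_l|k_l-k_l^0|<\varepsilon$, and may be restricted to:

(a) Markov inputs;

(b) reversible inputs, if $K^0$ is not minimum phase;

(c) white inputs, if $\lambda_n$ is replaced by $n^{-1/2}$.

*Theorem 4:* Let $d=1$ and $0<\varepsilon<1$, and let $\check k_2$ be any sequence of estimates. There is a fixed model, satisfying (A1)–(A3) for some $M$, such that

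$$\limsup_{n\to\infty}P\{|\check k_2-k_2|\ge n^{-a}\}\ge\tfrac14\quad\text{for every }a>0.$$

It has $\sum_l|k_l-k^0_l|<\varepsilon$, a bounded Borel $\varphi$ of positive variance, and a Markov input on $[0,1)$ with transition density between $1-\varepsilon$ and $1+\varepsilon$.

*Remark 4:* For minimum phase $K^0$ and small $\varepsilon$, Remark 1 shows that this model meets every hypothesis of Theorem 1 except reversibility.

Both proofs use one construction, in which a small rough component of $\varphi$ imitates a change of the dynamics. It has four ingredients.

- A stationary process $\{X_t\}$ in a set $\mathcal X\subset[0,1]^d$ disjoint from a translate $\mathcal X+v$. Any $m$ distinct terms have joint density at most $C^m$. The involution $u\mapsto u^*$ exchanges $x\in\mathcal X$ and $x+v$.
- A bounded $\varphi_0$ with $\varphi_0(u^*)=\varphi_0(u)$, and a noise $e^0$ which is the sum of standard Gaussian white noise $\eta$ and an independent stationary process.
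- A real series $r(z)=\sum_{j=-\infty}^\infty r_jz^j$ with exponentially decaying coefficients, such that $K^0r$ is a power series $z^2+\cdots$.
- A random function $\zeta:R^d\to[-1,1]$, each value of which has the arcsine law $\mu$ on $[-1,1]$. Its restrictions to sets at mutual distances exceeding $3h$ are independent. Distances are in the maximum norm, and $3h<|v|$.

Put $W_t=\varphi_0(X_t)$, $S_t=\sum_{j\ne0}r_jW_{t-j}$, and $y_0=\sup|\varphi_0|\sum|r_j|$.

*Lemma 3:* Fix an integer $N\ge1$. For all small $\kappa>0$ there is a polynomial $\Lambda(y,x)$, of degree at most $N$ in each variable and with coefficients $O(\kappa)$, having the following properties. First, $E\Lambda(S_0,x)=0$ for all $x$. Second, for $|y|\le y_0$, $\mu_y=(1+\Lambda(y,\cdot))\mu$ is a probability measure. Its first $N$ moments are those of $\xi+\kappa y$, where $\xi$ has law $\mu_0$.

Take $\kappa\le1$ so small that $\kappa y_0\le1$ and $|\Lambda|,|\partial_y\Lambda|\le1/4$ for $|y|\le y_0$, $|x|\le1$. Define

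$$\ell(y,u)=1+\Lambda(y,\zeta(u))-\Lambda(y,\zeta(u^*)).$$

Given $\zeta$ and $\{X_t\}$, choose independently for each $t$

$$U_t=u\in\{X_t,X_t^*\}\quad\text{with probability }\ell(S_t,u)/2.\tag{11}$$

Note that $\varphi_0(U_t)=W_t$.

Let $\zeta'$ be a copy of $\zeta$, and let $\xi,\xi'$ be i.i.d. sequences with laws $\mu_0,\mu$. The objects $X,\zeta,\zeta',\xi,\xi',e^0$ are independent. For $0<\delta\le1$, put $\theta=\kappa\delta$ and $K^1=K^0(1+\theta r)$. Each realization of $(\zeta,\zeta')$ defines two models with input (11).

| Model | Transfer function | Characteristic | Noise |
|---|---|---|---|
| 0 | $K^0$ | $(1+\theta r_0)\varphi_0+\delta\zeta$ | $e^0+\delta K^1\xi'$ |
| 1 | $K^1$ | $\varphi_0+\delta\zeta'$ | $e^0+\delta K^0\xi$ |

Both have $k_1=1$, and their values of $k_2$ differ by $\theta$. Let $P_0,P_1$ be the laws of the $n$ observations, averaged over $(\zeta,\zeta')$.

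*Lemma 4:* There are $c_0,C>0$, independent of $n,h,\delta,\kappa$, such that $nh^d\le c_0$ implies

$$\operatorname{TV}(P_0,P_1)\le C\big[\delta+\theta nh^{d/2}+(n\delta^{N+1})^{1/2}\big].\tag{12}$$

For any estimate, the probabilities of an error of at least $\theta/2$ under $P_0$ and $P_1$ sum to at least $1-\operatorname{TV}(P_0,P_1)$. Hence, if the bound (12) is below $1/3$, some realization of one of the models has

$$P\{|\check k_2-k_2|\ge\theta/2\}\ge\tfrac13.\tag{13}$$

*Proof of Theorem 3:* Take $\mathcal X=[0,1/4]\times[0,1]^{d-1}$, $v=(1/2,0,\dots,0)$, and $e^0=\eta$. Let the $X_t$ be independent, with a smooth density $f_0$ supported in the interior of $\mathcal X$. Put $f=(f_0+f_0(\cdot-v))/2$. Choose a smooth, compactly supported $\varphi_0$, invariant under $*$, with $\operatorname{var}W_0>0$.

For (c), use a white input with density $f$, characteristic $\varphi_0$, and noise $\eta$. The Kullback–Leibler divergence between the systems $K^0$ and $K^0(1+\theta z)$ is at most $Cn\theta^2$. A small multiple of $n^{-1/2}$ for $\theta$ gives (13). White inputs are Markov and reversible, so this also proves (a) and (b) for $\sigma\ge d/2$. Assume from now on that $\sigma<d/2$.

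For (a), take $r(z)=z$. The input is then Markov, with transition density $f(u')\ell(\varphi_0(u),u')$.

For (b), let $K^0(\alpha)=0$ with $0<|\alpha|<1$, and take

$$r_j=-\operatorname{Re}\frac{\alpha^{|j|+1}}{1-\alpha^2}.$$

Then $r(z)$ is the mean of $-az/\{(1-az)(z-a)\}$ over $a=\alpha,\bar\alpha$. This rational function is $z+O(z^2)$ at zero, and its poles in the disk are canceled by $K^0$. Thus $K^0r=z^2+\cdots$, as required. Since $r_j=r_{-j}$, the input is reversible.

Let $\chi$ be smooth, equal to 1 on $[0,1]^d$, and supported in $(-1,2)^d$. With independent $\omega_i$ uniform on $[0,2\pi]$, put

$$\zeta(u)=\cos\Big(\sum_{i\in Z^d}\omega_i\chi(u/h-i)\Big).$$

At each $u$, some $\omega_i$ has coefficient exactly 1, so $\zeta(u)$ has law $\mu$. The required independence follows from the support of $\chi$. Choose

$$h=n^{-2/(2\sigma+d)},\qquad\delta=h^s,\qquad\kappa=c'h^b,$$

and $N$ such that $n\delta^{N+1}\to0$. Then $nh^d\to0$, $\theta=c'\lambda_n$, and $\theta nh^{d/2}=c'$. For small $c'$ and large $n$, (13) follows.

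It remains to verify (A1)–(A5), for large $n$, with one $M$ for all realizations. Conditions (A1) and (A3), and the closeness of $K^1$ to $K^0$, follow from $\theta,\delta\to0$.

For (A2), fix $m$. Delete from $S_t$ the terms $W_i$ with $i>m/2$ when $t\le0$, and those with $i\le m/2$ when $t\ge m$. The modified past and future of the input are independent. The changes of the $S_t$ have total size at most $C\gamma_2^m$, with $\gamma_2<1$. Since $|\partial_y\log\ell|\le1$, probabilities change by factors within $\exp(\pm C\gamma_2^m)$. Hence

$$|P(A\cap A')-P(A)P(A')|\le C\gamma_2^mP(A)P(A')$$

for past events $A$ and future events $A'$. This is exponential $\psi$-mixing, and $\rho,\beta\le\psi$; see [3].

For (A4), $S_0$ is independent of $X_0$ and $E\ell(S_0,u)=1$, so $U_0$ has density $f$. Each fixed power of $\zeta$ has norm $\|\cdot\|_a$ at most $Ch^{-a}$, for each fixed $a\ge0$. Thus both characteristics have bounded norm $\|\cdot\|_s$. Moreover,

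$$p_j(u,u')=f(u)f(u')E\{\ell(S_0,u)\ell(S_j,u')\},$$

where $W_0=\varphi_0(u)$ and $W_j=\varphi_0(u')$ are held fixed in the expectation. The coefficients of $\Lambda$ are $O(h^b)$, so $\|p_j\|_b\le C$.

For (A5), the law of $\{X_i;i\ne0\}$ given $U_0$ has density $\ell(S_0,U_0)\ge1/2$ with respect to its unconditional law. Since $\int f^2\ge1$, (A5) holds for $\varphi_0$ with constant $\frac12\operatorname{var}W_0$. The square root of the left side of (A5) is a seminorm in $\varphi$. By (A2) it is at most $C\|\varphi\|_0(\sum a_i^2)^{1/2}$. Perturbations of size $O(\delta)$ therefore preserve (A5). ■

*Proof of Theorem 4:* Call a model *dyadic* if its input is a stationary Markov chain on $[0,1)$ with a positive transition density $p$, both $p$ and $\varphi$ depend on finitely many binary digits, and its noise has the form of $e^0$. Start with $K^0$, $p=1$, noise $\eta$, and $\varphi=\pm1$ according to the first digit.

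At stage $N=1,2,\dots$, suppose that the current model uses only the first $m-1$ digits. Apply the construction with its transfer function, characteristic, and noise in the roles of $K^0,\varphi_0,e^0$. Take $r(z)=z$ and $v=2^{-m}$. Let $X_t$ be its input with the $m$th digit set to zero. Let $h\le n^{-3}$ be a power of 2, and let $\zeta$ take independent values on the dyadic intervals of length $h$. Put $\delta=n^{-1/N}$. Every resulting model is dyadic, with transition density $p(u'|u)\ell(\varphi_0(u),u')$.

Fix $\kappa$ small, and then $n=n_N>n_{N-1}$ large. The bound (12) is below $1/3$, and $\theta/2\ge2n^{-2/N}$. Also, the changes in $p$, in $\varphi$, in the noise sequence, and in $K$ on a fixed disk of radius greater than 1 are uniformly smaller than any prescribed $\varepsilon_N$. By (13), we can choose the next model so that

$$P\{|\check k_2-k_2|\ge2n_N^{-2/N}\}\ge\tfrac13\quad\text{at }n=n_N.$$

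For fixed $n$, the law of the observations is continuous in total variation under such changes. Indeed, the finite-dimensional laws of stationary chains with $p\ge1-\varepsilon$ depend continuously on $p$. Remote inputs have a uniformly small effect on the outputs, and $\eta$ turns a small change of outputs into a small change of law.

Choose the $\varepsilon_N$ successively, with a sufficiently small sum, so that all stages after $N$ change the law of $n_N$ observations by at most $1/12$ and change $k_2$ by at most $n_N^{-2/N}$. The models converge to one with the stated properties, for which (A2) follows from Remark 1. In that model, $P\{|\check k_2-k_2|\ge n_N^{-2/N}\}\ge1/4$ at $n=n_N$, for every $N$. ■

## VII. Final Remarks

Reversibility makes the phase of $K$ accessible whatever the characteristic is, and the minimum phase property converts phase into gain. When either is absent, there is an admissible filter $r$ whose effect can be hidden in the fine structure of $\varphi$.

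The results require $k_1\ne0$ and exclude zeros on the unit circle. The second algorithm uses $s+b$ and $M$, and its computational cost has not been studied. The lower bounds use the fact that the noise law is unknown, although in Theorem 3 the noise differs from Gaussian white noise only by a uniformly vanishing term. They are not claimed for a known noise law.

## Appendix

### Proof of Lemma 1

Write $F_h=H_h*F$ and $\bar Z(u)=E\{Z|U_0=u\}$. Since $H$ is even, $B$ is unchanged when a constant is added to either argument. Furthermore,

$$B(Z,G)=E\{f_h(U_0)ZG\}-\int f\bar G\,(f\bar Z)_h .\tag{14}$$

The Fourier transform of $H$ lies in $[0,1]$, so convolution with $H_h$ is a contraction of $L^2(R^d)$.

Let $Z$ and $G$ be the centered versions of $\varphi(U_i)$ and $g(U_j)$. In the first term of (14), one centered factor lies on one side of both other factors, at a time distance of at least $|i-j|/2$. The second term is at most $C\|g\|_0\rho(|i|)\rho(|j|)$, where $\rho(0)=1$. Thus

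$$|B(\varphi(U_i),g(U_j))|\le C\|g\|_0\gamma^{|i-j|/2}.\tag{15}$$

Only the values of $g$ on $[0,1)^d$ matter here.

All moments of $H^0$ and $H$ of positive order vanish. For $F$ supported in the unit cube, Taylor's formula bounds $F-H_h^0*F$ and $F-F_h$ by $Ch^\alpha\|F\|_\alpha$, both uniformly and in $L^2$. For two such functions, the definition of $H$ gives

$$\Big|\int F(G-G_h)\Big|=\Big|\int(F-H^0_h*F)(G-H^0_h*G)\Big|\le Ch^{\alpha+\alpha'}\|F\|_\alpha\|G\|_{\alpha'}.\tag{16}$$

For $j\ne0$, put $F(u)=f(u)E\{g_\nu(U_j)|U_0=u\}$. By (A4), $\|F\|_b\le C$ and $\|f\|_{\max(s,b)}\le C$. We have

$$B_\nu(0,j)=\int F\varphi\,(f_h-f)-\int F\,\{(\varphi f)_h-\varphi f\}.$$

Apply (16) with exponents $\min(s,b),\max(s,b)$ to the first integral, and with $b,s$ to the second. Both are $O(h^\sigma)$.

Now let $Z$ be the centered sum $\sum_{i\ne0}a_i\varphi(U_i)$. By (14) and the contraction property,

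$$B(Z,Z)\ge E\{f(U_0)\operatorname{var}(Z|U_0)\}-Ch^sEZ^2\ge(M^{-1}-Ch^s)\sum_{i\ne0}a_i^2.$$

Let $B^\circ(i,j)=B(\varphi(U_i),g^\circ(U_j))$ for $i,j\ne0$. By (15), applied to $g^\circ-\varphi$, and Schur's test, the quadratic form of $B^\circ$ is at least $\sum a_i^2/(2M)$ when $g^\circ$ is sufficiently accurate and $h$ is small.

We use the weighting argument of Combes and Thomas [5]. The matrix $B^\circ(i,j)e^{\varepsilon(|i|-|j|)}$ differs from $B^\circ$ in operator norm by at most

$$C\sum_m\gamma^{|m|/2}(e^{\varepsilon|m|}-1),$$

which is below $1/(4M)$ for small $\varepsilon$. With $a_i'=e^{-\varepsilon|i|}a_i$, it follows that

$$\frac1{4M}\sum_{i\ne0}a_i'^2\le\sum_{j\ne0}a_j'e^{-\varepsilon|j|}\sum_{i\ne0}a_iB^\circ(i,j).$$

The Cauchy–Schwarz inequality and the expansion of $g^\circ$ in $g_1,\dots,g_{\nu_0}$ give (9). ■

### Proof of Lemma 2

Put $\Gamma_\nu(i,j)=\sum_lk_lB_\nu(i-l,j)$, so that $\sum_iq_i(K')\Gamma_\nu(i,j)=\sum_ia_iB_\nu(i,j)$. By (6),

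$$\sup_{K'}|\hat D-D|\le C\gamma_1^L+C\sum_\nu\sum_{|i|\le L}\sum_{0<|j|\le L}2^{-\nu}\gamma_1^{|i|}|j|^{-3}|\hat\Gamma_\nu(i,j)-\Gamma_\nu(i,j)|.\tag{17}$$

Discard the terms $l>L$ in (1) and in $\Gamma_\nu$. This costs $O(h^{-d}\gamma^L)=o(1/n)$. What remains depends on the noise and on two stretches of input at distance at least $n_0-4L$. We may take the stretches independent, since this changes probabilities by at most $\beta(n_0-4L)\to0$.

The coefficient of $k_l$ in $\hat\Gamma_\nu(i,j)$ is a double average of a function $\Psi$ of two input windows, one from each stretch. The windows have length at most $m=1+|i-l|+|j|$. The mean of $\Psi$ is $B_\nu(i-l,j)$. Its conditional mean given either window is bounded, and $E\Psi^2\le Ch^{-d}$.

Split $\Psi-E\Psi$ into the two centered conditional means and a remainder centered in each window. Apply (3) once to each of the first two terms. Apply it twice to the remainder, once in each stretch. The mean square error of the double average is at most

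$$Cm^2(n^{-1}+n^{-2}h^{-d})\le Cm^2\lambda_n^2.$$

The noise enters through differences, so we may center it. Its contribution is $n_0^{-1}\sum_{t\in I\cup I'}w_te_{t+i}$, where $w_t$ depends only on the input. Here $|w_t|$ is at most the average of $|H_h(U_t-U_{t'})|$ over $t'$ in the other block. By (3), $Ew_t^2\le C(1+n^{-1}h^{-d})$. By (A3), the contribution has mean square at most $C\lambda_n^2$.

Thus, after these modifications, $E|\hat\Gamma_\nu(i,j)-\Gamma_\nu(i,j)|\le C(1+|i|+|j|)\lambda_n$. Summation in (17) and Markov's inequality finish the proof. ■

### Proof of Lemma 3

Let $m_j$ be the moments of $\mu$. Define $w_0=1,w_1,\dots,w_N$ recursively by requiring that

$$m_j(y)=\sum_{i=0}^j\binom ji w_i(\kappa y)^{j-i}$$

satisfy $Em_j(S_0)=m_j$. Then $w_j=m_j+O(\kappa)$. Since $\mu$ has infinite support, there are polynomials $Q_0,\dots,Q_N$ of degree at most $N$ such that, for $i,j\le N$, $\int x^iQ_j\,d\mu$ equals 1 if $i=j$ and 0 otherwise. Put

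$$\Lambda(y,x)=\sum_{j=0}^N(m_j(y)-m_j)Q_j(x).$$

Its coefficients are $O(\kappa)$, and $E\Lambda(S_0,x)=0$. For small $\kappa$, the measure $\mu_y$ is positive and has moments $m_j(y)$, including $m_0(y)=1$. In particular $E\xi^j=w_j$, whence $E(\xi+\kappa y)^j=m_j(y)$. ■

### Proof of Lemma 4

Join $t,t'\in\{1,\dots,n\}$ when the sets $\{X_t,X_t^*\}$ and $\{X_{t'},X_{t'}^*\}$ are within distance $3h$. Call the connected components *clusters*, and call $t$ *isolated* if it forms a cluster alone. There are $m^{m-2}$ trees on $m$ labeled points. Hence the expected number of clusters of size $m\ge2$ is at most

$$\binom nm m^{m-2}C^mh^{d(m-1)}\le nC_1^m(nh^d)^{m-1}.$$

For any fixed $C_2$ and sufficiently small $nh^d$, therefore,

$$E\sum_{\text{clusters of size }m\ge2}e^{C_2m}\le Cn^2h^d.\tag{18}$$

In both models,

$$Y=(1+\theta r_0)K^0W+\delta K^0A+\delta K^1A'+e^0.$$

Here $(A_t,A_t')=(\zeta(U_t),\xi_t')$ in Model 0, and $(A_t,A'_t)=(\xi_t+\kappa S_t,\zeta'(U_t))$ in Model 1.

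Make three modifications. Delete $A_t,A'_t$ for $t\le0$. For nonisolated $t$, pass $A_t'$ through $K^0$ instead of $K^1$. For these $t$, also delete $\kappa S_t$ in Model 1.

If $n_1$ is the number of nonisolated times, $(Y_1,\dots,Y_n)$ changes by at most $C(\delta+\theta\sqrt{n_1})$ in Euclidean norm. The change is independent of $\eta$. Shifting a standard Gaussian vector changes its law, in total variation, by at most the length of the shift. By (18), the modifications cost at most $C(\delta+\theta nh^{d/2})$.

Condition on the whole sequence $X$ and on $U_1,\dots,U_n$. These have the same joint law in both models. The isolated $A_t'$ are i.i.d. with law $\mu$ and independent of the other terms in both models, so they can be ignored. It remains to compare the laws of $\delta K^0V+\eta$. Here $V_t=A_t$ at isolated times, and $V_t$ is the modified $A_t+A_t'$ otherwise. Note that $|V_t|\le2$.

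The $n\times n$ matrix of $K^0$ has norm at most $\sum|k_l^0|$. Hence $\eta$ has the law of $K^0\eta'+\eta''$, where $\eta'$ is Gaussian white noise with variance $(\sum|k_l^0|)^{-2}$ and $\eta''$ is an independent Gaussian vector. It thus suffices to compare the laws of $\delta V+\eta'$.

The values of the random functions on different clusters are independent, and the likelihood of the choices (11) is a product over $t$. So the blocks of $V$ on different clusters are conditionally independent in both models. We bound the squared Hellinger distance block by block.

*Isolated times.* The conditional law of $(\zeta(U_t),\zeta(U_t^*))$ is

$$\{1+\Lambda(S_t,x)-\Lambda(S_t,x')\}\,\mu(dx)\mu(dx').$$

Thus $V_t$ has law $\mu_{S_t}$ in Model 0. By Lemma 3, its first $N$ moments agree with those in Model 1. Taylor's formula in $L^1$ for the shifted Gaussian density bounds the total variation distance by $C\delta^{N+1}$. The squared Hellinger distance obeys a bound of the same form.

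*Clusters of size $m\ge2$.* As a reference, take the law of an independent copy of $\zeta$ evaluated at the points $U_t$, plus an i.i.d. sequence with law $\mu$. In Model 0, conditioning multiplies the law of $\zeta$ on the cluster by a factor within $e^{\pm C\kappa m}$. In Model 1, $\mu_0^{\otimes m}$ differs from $\mu^{\otimes m}$ by such a factor. Both laws of the block of $V$ are therefore within $C\kappa m$ of the reference in total variation.

Relative to the law of $\eta'$, the density of $\delta V+\eta'$ at $y\in R^m$ is an average of exponentials. Their exponents are bounded in modulus by $a=C\delta(m+\sum|y_i|)$. The two densities are thus at least $e^{-a}$, and differ by at most $C\kappa m\,ae^a$. Their squared Hellinger distance is at most

$$C\kappa^2m^2E\{a^2e^{3a}\}\le\theta^2e^{C_2m}.$$

Squared Hellinger distance is subadditive over independent blocks. By (18), its expectation for the whole vector is at most $C(n\delta^{N+1}+\theta^2n^2h^d)$. Total variation is bounded by Hellinger distance, and Jensen's inequality gives (12). ■
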